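# On the Number of Heads in Universal Simulators of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal simulator receives the weights of a transformer $T$ and an input $X$, as a sequence of $N$ real numbers, and returns $T(X)$. Dutta, Chakrabarty, Ansari and Das built one from hard attention, under the convention that a feed-forward sublayer may compute any continuous function. We ask: *how many heads does such a simulator need when it has $L$ layers?* For unique hard attention with scalar heads, we show that the answer is $N^{1/\lceil L/2\rceil}$, up to logarithmic factors, for every fixed $L$. The upper bound is an exact RASP program with positional selectors and no padding. It applies to every continuous map, and hence to softmax transformers of any depth. The lower bound holds already for two-layer targets, even if the simulator has arbitrary selection rules, unlimited precision and unlimited padding.

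## 1 Introduction

A transformer computes in two ways. Its feed-forward networks (FFNs) work within a token, and its attention heads move numbers between tokens. The language RASP (Weiss et al., 2021) isolates the second resource by leaving elementwise computation free. In this language, Dutta et al. (2025) constructed a simulator $\mathcal U$ with $\mathcal U(\langle T,X\rangle)=T(X)$ for all single-layer encoders $T$ of a given order. Its depth is constant, but for square matrices its number of heads is linear in the length $N$ of $\langle T,X\rangle$. They note that no lower bound on the number of heads is available. Their convention on FFNs leads to a precise question: *if only the movement of real numbers is charged, what does universal simulation cost at each depth?*

Two bounds are immediate for unique hard attention, in which a head fetches one number for each token. With $N$ heads, a token can read the whole input and leave the rest to its FFN. With $H$ heads, it hears from at most $(H+1)^L$ positions in $L$ layers, so about $N^{1/L}$ heads are necessary. Neither is easy to improve. A continuous FFN cannot pack two real numbers into one, which obstructs constructions. Yet it may be as irregular as the functions in Kolmogorov's superposition theorem, which obstructs lower bounds that count bits or derivatives.

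Let $h_L(N)$ be the least number of heads per layer that suffices for exact simulation at depth $L$, and put $\ell=\lceil L/2\rceil$. We prove that, for large $N$,
$$c_L\left(\frac{N}{\log N}\right)^{1/\ell}\ \le\ h_L(N)\ \le\ 4N^{1/\ell}\log N. \tag{1}$$
Up to logarithms, one or two layers need $N$ heads, three or four need $\sqrt N$, and five or six need $N^{1/3}$.

**Contributions.**

- We compute every continuous map $\mathbb R^N\to\mathbb R^N$ exactly with $2\ell-1$ layers and $O(N^{1/\ell}\log N)$ heads (Theorem 7). Only one FFN sublayer depends on the map. This gives constant-depth programs with $N^\varepsilon$ heads for simulating transformers of any depth and inverting matrices of any order (Corollaries 7.1 and 7.2).
- We prove a lower bound with the same exponent (Theorem 9). Evaluating a two-layer softmax transformer is therefore, up to logarithms, as hard as computing any continuous map.
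- For positional selectors, the lower bound survives constant error and holds for single-layer targets. The same exponent thus governs uniform approximation with ReLU FFNs (Remark 9.1).

The upper bound holds in the average-hard model of Dutta et al., which includes positional unique selection. The lower bound does not cover heads that average over many positions.

## 2 Related Works

We use *simulate* to mean exact equality over the reals, with arbitrary continuous FFNs. Dutta et al. justify such FFNs through universal approximation (Hornik et al., 1989). Ours come from a Baire category argument, and we claim nothing about their smoothness, size or learnability. The arithmetic cost of evaluating a transformer is a different measure, studied by Saha et al. (2026).

**Simulation by transformers.** Giannou et al. (2023) program looped transformers to perform linear algebra. Liu et al. (2026) construct fixed softmax transformers that receive the target through the input embedding. Their depth equals that of the target, and for multi-head targets their embedding dimension is exponential in that depth. They prove an exponential lower bound for simulators that reproduce the target's attention matrices. We place no such condition on the simulator. Communication lower bounds such as those of Sanford et al. (2023) assume bounded precision, which we do not.

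**Approximation and superposition.** Transformers are universal approximators (Yun et al., 2020). The recent constructions of de Feo (2026) spend a total head dimension at least linear in the input size. Kolmogorov's theorem (1957) writes a continuous function of $N$ variables using $N(2N+1)$ inner terms, and Jiang and Li (2024) have applied it to transformers.

Our construction borrows several ideas:

- Lemma 2 uses Kolmogorov's shifted grids and the category method of Hedberg (1971) and Kahane (1975). Separating families go back to Ostrand (1965) and Sternfeld (1985).
- Lemma 4 repairs lost coordinates by the unique-neighbour argument for expander codes (Sipser and Spielman, 1996).
- Lemma 5 is the tensoring argument of Indyk and Szarek (2010).
- Lemma 6 uses the error tolerance of Kashin representations (Lyubarskii and Vershynin, 2010).

The lower bound is a continuous relative of the addressing arguments of Nechiporuk (1966), Andreev (1987) and Babai et al. (2003). The Borsuk–Ulam theorem replaces counting, as in DeVore et al. (1989).

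The closest work is Dutta et al. (2025), with which Table 1 compares our results.

| | Target | Depth | Heads | Inversion | Lower bound |
|---|---|---|---|---|---|
| Dutta et al. | one layer | constant | $\Theta(N)$ for square matrices | $3\times3$ | none |
| This paper | any depth | $2\ell-1$ | $O(N^{1/\ell}\log N)$ | any order | $\Omega((N/\log N)^{1/\ell})$ for unique hard attention |

*Table 1: Exact simulators with continuous FFNs.*

## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $I=[-1,1]$. The restriction of a vector $x$ to a set $S$ of coordinates is $x_S$. Logarithms are to base two, and distances in cubes are in the maximum norm.

### 3.1 Transformer Encoder

Following Dutta et al., a layer of the target maps $X\in\mathbb R^{n\times d}$ to
$$\operatorname{ReLU}\Big(\big(X+\sigma(XAX^\top)XV\big)W_1\Big)W_2,$$
where $\sigma$ is the row-wise softmax. Targets may have several layers and heads. The *order* of a target specifies their numbers, the length $n$ and all matrix shapes. The description $\langle T,X\rangle$ lists the entries of $X$ and of the weights, one per token.

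An order has *size at most $N$* if $\langle T,X\rangle$ and $T(X)$ each have at most $N$ entries. Unused positions hold zero. For a fixed order, the map $\langle T,X\rangle\mapsto T(X)$ is continuous. A *simulator* is an encoder that computes this map.

### 3.2 Unique Hard Attention

Our simulators are real-valued versions of the generalized unique hard attention transformers of Hao et al. (2022). In an *$(L,H)$-encoder*, token $i$ keeps a *record*, which initially consists of its input $x_i$. Each of the $L$ layers runs $H$ heads in parallel. In each head:

1. every token offers one real number, a continuous function of its record;
2. every token selects one position and appends the number offered there to its record.

At the end, every token outputs a continuous function of its record. All these functions may depend on the layer, head and position. The selections may be arbitrary functions of the entire input. We call the encoder *positional* if they do not depend on the input.

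A record retains everything its token has seen. The definition therefore covers unique hard attention with any scoring rule, positional encoding and embedding dimension, provided that a head with $w$-dimensional values counts as $w$ heads. Conversely, a positional encoder is a RASP program whose heads have the form `aggregate(select(indices, p, ==), v)`, with `p` computed from `indices`.

We define $h_L(N)$ as the least $H$ such that every order of size at most $N$ has a simulator that is an $(L,H)$-encoder on $N$ tokens.

## 4 On Simulating with Few Heads

The construction has two halves. The first $\ell$ layers produce many short summaries of the input. Any one summary can be ambiguous, but at every input most of them are reliable. The remaining $\ell-1$ layers are linear and correct the errors of the unreliable ones.

We begin by separating the computation from its placement on tokens. A *layered network* has layers $0,\dots,L$ of nodes, with layer $0$ holding the $N$ inputs. Edges join consecutive layers and may be parallel. Each edge carries one real number, a continuous function of the numbers entering its tail (or of the input held there). Each of the $N$ outputs is a continuous function of the numbers entering some node of layer $L$.

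**Proposition 1.** *Suppose a layered network has at most $N$ nodes per layer, and all in-degrees and out-degrees are at most $H$. Then a positional $(L,H)$-encoder on $N$ tokens computes the same map.*

*Proof.* Place the nodes of each layer on distinct tokens, with input $i$ on token $i$. By Kőnig's edge-colouring theorem, the edges between two consecutive layers split into $H$ matchings. Each matching is one head: the tail of an edge offers its value, and the other endpoint selects the tail. In the last layer, let token $i$ instead make the selections of the node that produces output $i$. This is allowed because several tokens may select the same position. ∎

The following notion makes reliability precise. A family $\xi_1,\dots,\xi_Q$ of continuous maps from $I^m$ to Euclidean spaces is *$\beta$-separating* if, for every $\delta>0$, there are closed sets $U_1,\dots,U_Q\subseteq I^m$ such that

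- **(S1)** every $x\in I^m$ lies outside at most $\beta Q$ of the sets;
- **(S2)** if $x,x'\in U_j$ and $\xi_j(x)=\xi_j(x')$, then $\|x-x'\|_\infty<\delta$.

Repeating all members equally often preserves this property. We first show that each member can be shortened to one number.

**Lemma 2 (Compression).** *If $(\xi_j)_{j\in[Q]}$ is $\beta$-separating on $I^m$ and $Q\ge2$, there are continuous real functions $g_j$ such that $(g_j\circ\xi_j)_{j\in[Q]}$ is $(\beta+m/Q)$-separating.*

*Proof.* Consider the Banach space of tuples $(g_j)$ of bounded continuous functions, with the supremum norm. Let $\mathcal G_\delta$ consist of the tuples for which some closed sets satisfy (S1) with $\beta+m/Q$, and (S2) for the maps $g_j\circ\xi_j$ at precision $\delta$. By Baire's theorem applied to $\delta=1,\frac12,\frac13,\dots$, it suffices to show that $\mathcal G_\delta$ is open and dense.

For openness, keep the same closed sets. The pairs in $U_j\times U_j$ at distance at least $\delta$ form a compact set. On it, $|g_j(\xi_j(x))-g_j(\xi_j(x'))|$ is bounded away from zero, so (S2) survives small perturbations.

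For density, fix $(g_j)$ and $\varepsilon>0$. For $\eta>0$, define the pairwise disjoint sets
$$G_j=\bigcup_{i\in\mathbb Z}\big(\eta(iQ+j),\ \eta(iQ+j+1)\big),\qquad j\in[Q].$$
The set $B_j=(I\setminus G_j)^m$ is a finite union of closed boxes, of diameter less than $\eta Q$ and at mutual distance at least $\eta$. Each coordinate of a point lies in at most one $G_j$, so the point lies outside at most $m$ of the sets $B_j$. Choose $\eta<\delta/Q$ so small that each $g_j\circ\xi_j$ varies by less than $\varepsilon/2$ on each box.

Take sets $U_j$ for the family $(\xi_j)$ at precision $\eta$. By (S2), the compact sets $\xi_j(U_j\cap K)$ are pairwise disjoint as $K$ ranges over the boxes of $B_j$. Assign distinct constants to them, each within $\varepsilon$ of $g_j$ throughout its set. Tietze's theorem gives a continuous $g'_j$ that takes these values and satisfies $\|g'_j-g_j\|_\infty\le\varepsilon$.

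Two points of $U_j\cap B_j$ with the same value of $g'_j\circ\xi_j$ lie in the same box. Every point lies outside at most $\beta Q+m$ of the sets $U_j\cap B_j$. Hence $(g'_j)\in\mathcal G_\delta$. ∎

Next we combine summaries of many blocks of coordinates. A node that reads one summary per block will typically receive some unreliable ones. We therefore let the blocks overlap, so that few coordinates are lost altogether, and recover those few from block sums.

**Lemma 3.** *Let $16$ divide $k$, let $k$ divide $m$, and let $2^D\ge2m$. There are $D$ partitions of $[m]$, each into $k$ equal blocks, such that every nonempty $J\subseteq[m]$ with $|J|\le k/16$ meets more than $D|J|/2$ of the $Dk$ blocks.*

*Proof.* Choose the partitions independently and uniformly. Fix $J$ of size $t\le k/16$, and reveal the blocks of its elements one at a time. Call a step a *repeat* if it lands in a block already met. Such blocks have no more free places than the others, so each of the $Dt$ steps is a repeat with conditional probability at most $t/k\le1/16$.

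If $J$ meets at most $Dt/2$ blocks, there are at least $Dt/2$ repeats. This has probability at most $2^{Dt}16^{-Dt/2}=2^{-Dt}$. The total failure probability is at most $\sum_{t=1}^{k/16}m^t2^{-Dt}<1$. ∎

**Lemma 4 (Merging).** *Take the blocks of Lemma 3. For each block $S$, let $(y_{S,j})_{j\in[Q]}$ be a $\beta$-separating family on $I^S$. Then the maps*
$$\xi_j(x)=\Big(y_{S,j}(x_S),\ \sum_{p\in S}x_p\Big)_{S},\qquad j\in[Q],$$
*form a $64\beta$-separating family on $I^m$.*

*Proof.* Given $\delta$, take sets $U_{S,j}$ at precision $\delta'=\delta/(2^km)$. Let $U_j$ be the set of $x$ such that $x_S\notin U_{S,j}$ for at most $Dk/64$ blocks $S$. It is a finite union of closed sets, and so is closed. For each $x$, at most $\beta QDk$ pairs $(S,j)$ have $x_S\notin U_{S,j}$. Thus $x$ lies outside at most $64\beta Q$ of the sets $U_j$.

Now let $x,x'\in U_j$ satisfy $\xi_j(x)=\xi_j(x')$. Call $S$ *lost* if $x_S$ or $x'_S$ lies outside $U_{S,j}$. At most $Dk/32$ blocks are lost. Let $J$ be the set of coordinates all of whose blocks are lost. By (S2), $|x_p-x'_p|<\delta'$ for $p\notin J$. Also $|J|<k/16$, since any $k/16$ coordinates meet more than $Dk/32$ blocks.

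A nonempty $J'\subseteq J$ has $D|J'|$ incidences with more than $D|J'|/2$ blocks. Some block therefore contains exactly one element of $J'$. Removing such elements in turn, we can list $J$ as $p_1,p_2,\dots$ so that some block contains $p_i$ and no later element. The sums of $x$ and $x'$ over that block agree, which gives
$$|x_{p_i}-x'_{p_i}|\le m\delta'+\sum_{i'<i}|x_{p_{i'}}-x'_{p_{i'}}|.$$
By induction, the left side is at most $2^{i-1}m\delta'<\delta$. ∎

For the linear half, call a matrix $E$ with $Q$ rows *$\beta$-spread* if it is injective and
$$\|(Ev)_B\|_1\le\tfrac14\|Ev\|_1\qquad\text{for all }v\text{ and all }B\subseteq[Q]\text{ with }|B|\le\beta Q.$$
We use Kashin's theorem (1977): there is an absolute $\kappa\in(0,1)$ such that, for every $k$, some linear isometry $E_0:\mathbb R^k\to\mathbb R^{2k}$ satisfies $\|E_0v\|_1\ge\kappa\sqrt{2k}\,\|v\|_2$ for all $v$.

**Lemma 5.** *For $s,\rho\ge1$, the matrix $E$ obtained by stacking $\rho$ copies of $E_0^{\otimes s}$ is $(\kappa^{2s}/16)$-spread.*

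*Proof.* Put $\lambda=\kappa\sqrt{2k}$. We show by induction that $\|E_0^{\otimes s}v\|_1\ge\lambda^s\|v\|_2$. View $v$ as a matrix with $k$ rows, and put $W=E_0v$. Then
$$\|E_0^{\otimes s}v\|_1\ge\lambda^{s-1}\sum_i\|W[i,:]\|_2\ge\lambda^{s-1}\Big(\sum_j\|W[:,j]\|_1^2\Big)^{1/2}\ge\lambda^s\|v\|_2.$$
The middle step is the triangle inequality for the rows of $W$, with entries replaced by their absolute values.

With $Q=\rho(2k)^s$, it follows that $\|Ev\|_1\ge\kappa^s\sqrt Q\,\|Ev\|_2$. The inequality $\|(Ev)_B\|_1\le\sqrt{|B|}\,\|Ev\|_2$ finishes the proof. ∎

**Lemma 6 (Exact readout).** *Let $(\xi_j)_{j\in[Q]}$ be $\beta$-separating on $I^m$, and let $E\in\mathbb R^{Q\times M}$ be $\beta$-spread. For every continuous $f:I^m\to\mathbb R^M$, there are continuous real functions $\Phi_j$ with*
$$f(x)=E^\top\big(\Phi_j(\xi_j(x))\big)_{j\in[Q]}.$$

*Proof.* Since $E^\top$ is onto, we may give $\mathbb R^M$ the norm
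$$\|w\|_E=\min\{\|z\|_\infty:E^\top z=w\}=\max_{v\ne0}\frac{\langle w,v\rangle}{\|Ev\|_1},$$
where the equality is linear programming duality. If $z$ has at most $\beta Q$ nonzero entries, the second expression gives
$$\|E^\top z\|_E\le\tfrac14\|z\|_\infty. \tag{2}$$

Suppose $\sup_x\|f(x)\|_E\le1$. We first find a continuous $z:I^m\to\mathbb R^Q$ with $E^\top z=f$ and $\|z(x)\|_\infty\le7/6$. Near a point $x^0$, use $z^0+R(f(x)-f(x^0))$, where $z^0$ attains the minimum for $f(x^0)$ and $R$ is a linear right inverse of $E^\top$. A partition of unity joins these local choices.

Choose $\delta$ so that each $z_j$ varies by at most $1/6$ between points at distance less than $\delta$, and take the corresponding sets $U_j$. By compactness and (S2), there is $\tau>0$ such that points of $U_j$ whose images under $\xi_j$ are less than $\tau$ apart are themselves less than $\delta$ apart. Cover $\xi_j(U_j)$ by finitely many open $\tau$-balls with centres $\xi_j(x^i)$, where $x^i\in U_j$. Let $(w_i)$ be a subordinate partition of unity. Put $\varphi_j=\sum_iz_j(x^i)w_i$ on $\xi_j(U_j)$, and extend it by Tietze's theorem with $|\varphi_j|\le7/6$.

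The error $|z_j(x)-\varphi_j(\xi_j(x))|$ is at most $1/6$ when $x\in U_j$, and at most $7/3$ always. By (S1) and (2),
$$\big\|f(x)-E^\top(\varphi_j(\xi_j(x)))_j\big\|_E\le\frac16+\frac14\cdot\frac73=\frac34.$$
Rescale the residual and repeat. Both the residuals and the successive functions $\varphi_j$ decay geometrically in the supremum norm. The sums of the latter are the required $\Phi_j$. ∎

Algorithm 1 outlines how these pieces fit together.

> **Algorithm 1: Computing a continuous map in $2\ell-1$ layers.**
>
> 1. In layer $1$, read blocks of $k\approx N^{1/\ell}$ inputs.
> 2. In layers $t=2,\dots,\ell$, compress the previous summaries (Lemma 2) and merge them into summaries of $k^t$ inputs (Lemma 4).
> 3. In the FFN of layer $\ell$, apply the functions $\Phi_j$ (Lemma 6).
> 4. In layers $\ell+1,\dots,2\ell-1$, apply $E^\top$, one tensor factor per layer (Lemma 5).

**Theorem 7.** *Fix $L\ge1$ and put $\ell=\lceil L/2\rceil$. For all sufficiently large $N$, every continuous $f:\mathbb R^N\to\mathbb R^N$ is computed exactly by a positional $(L,H)$-encoder on $N$ tokens with $H\le4N^{1/\ell}\log N$. Only the elementwise maps directly following the attention of layer $\ell$ depend on $f$.*

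*Proof.* We may assume $L=2\ell-1$, since an idle layer can be added. For $\ell=1$, let every token read the whole input. Otherwise put
$$s=\ell-1,\qquad k=16\lceil N^{1/\ell}/16\rceil,\qquad D=\lceil\log(2k^\ell)\rceil.$$
Fix an integer $\rho$, depending only on $\ell$, such that $C=2^s\rho$ satisfies $128^s/C\le\kappa^{2s}/16$. We regard $f$ as a map on $\mathbb R^{k^\ell}$ that ignores the extra inputs and has zero extra outputs. In the network, the extra inputs are the constant zero and need no tokens.

*Step 1 (Passing to a cube).* Write $\hat x_p=x_p/(1+|x_p|)$, and define the continuous function
$$\psi(r)=(1+r)\Big(1+\max_{\|x\|_1\le r}\|f(x)\|_\infty\Big).$$
The map $\hat f(\hat x)=f(x)/\psi(\|x\|_1)$ tends to zero at the boundary of the open cube. It therefore extends continuously to $I^{k^\ell}$.

*Step 2 (Summaries).* The only set of level $\ell$ is $[k^\ell]$. For $t\ge2$, each set of level $t$ has as children the $Dk$ blocks given by Lemma 3, which have level $t-1$. Counted with multiplicity, there are $(Dk)^{\ell-t}$ sets of level $t$, each of size $k^t$.

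Each set $S$ of level $t$ receives $Ck^{t-1}$ nodes in layer $t$. We arrange that node $j$ can compute $\sum_{p\in S}\hat x_p$, the norm $\|x_S\|_1$, and a summary $\xi_{S,j}(\hat x_S)$. The summaries of $S$ will form a $(128^{t-1}/C)$-separating family on $I^S$.

For $t=1$, each node reads $x_S$ and its summary is $\hat x_S$. Now suppose the property holds at level $t<\ell$. Repeat each summary of $S$ exactly $k$ times and apply Lemma 2. This gives $Ck^t$ real functions $y_{S,j}$, of which each node computes $k$. They form a $((128^{t-1}+1)/C)$-separating family.

The node computing $y_{S,j}$ sends it, together with the sum and the norm, to node $j$ of the parent of $S$. That node finds its own sum and norm by adding over one partition. Its summary is the map of Lemma 4. Since $64(128^{t-1}+1)\le128^t$, the property holds at level $t+1$.

Layer $\ell$ thus has $Q=Ck^s=\rho(2k)^s$ nodes. All of them know $\|x\|_1$, and their summaries $\xi_j$ are $(\kappa^{2s}/16)$-separating.

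*Step 3 (Readout).* Split the outputs into $k$ groups $f^{(a)}$ of $k^s$ coordinates. Apply Lemma 6 to each corresponding group of $\hat f$, with the matrix $E$ of Lemma 5. By linearity,
$$f^{(a)}(x)=E^\top\Big(\psi(\|x\|_1)\,\Phi^{(a)}_j(\xi_j(\hat x))\Big)_{j\in[Q]},\qquad a\in[k].$$
Node $j$ of layer $\ell$ computes its entry of this vector for each $a$. This is the only step of the network that depends on $f$.

For each $a$, these entries form an array indexed by $[\rho]\times[2k]^s$. Layer $\ell+1$ sums over the index in $[\rho]$ and applies $E_0^\top$ along the first index in $[2k]$. Each later layer applies $E_0^\top$ along the next index. In each layer we use one node for every value of $a$ and of the indices not being processed. Such a node reads at most $2k\rho$ numbers and produces $k$. After $s$ layers, the results are the coordinates of $f(x)$.

*Step 4 (Counting).* Each layer $t\in[\ell]$ has $CD^{\ell-t}k^{\ell-1}=o(N)$ nodes. Each later layer has at most $k(2k)^{s-1}=o(N)$ nodes. Inputs have out-degree $CD^{\ell-1}$, other out-degrees are at most $3k$, and in-degrees are at most $\max(3Dk,2k\rho)$. For large $N$, all of these are at most $3Dk\le4N^{1/\ell}\log N$. Proposition 1 completes the proof. ∎

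**Corollary 7.1.** *For every $\varepsilon>0$ there is a depth $L$ such that, for large $N$, every order of size at most $N$ has a positional simulator with $L$ layers and at most $N^\varepsilon$ heads, whatever the depth of the target.*

*Proof.* Apply Theorem 7 to $\langle T,X\rangle\mapsto T(X)$, with $\ell>1/\varepsilon$. ∎

**Corollary 7.2.** *For fixed $\ell$, nonsingular $r\times r$ matrices can be inverted exactly by a RASP program with $2\ell-1$ layers and $O(r^{2/\ell}\log r)$ heads, whose elementwise operations are continuous apart from one final division.*

*Proof.* Run two instances of Theorem 7 in parallel, with $N=r^2$. One computes the adjugate, and the other places the determinant at every position. Then divide. ∎

Dutta et al. regard the recursion in cofactor expansion as an obstacle to constant-depth inversion. Under their convention on FFNs, Corollary 7.2 avoids it with $r^\varepsilon$ heads.

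## 5 Discussion on Optimality

The construction spends half of its depth collecting information and half combining it. To show that both halves are needed, we use a table lookup whose address is a sum of many inputs. In a narrow encoder, the output depends on few of the numbers present at the middle layer. Each of those numbers has seen too little of the address to know which part of the table matters.

We use the Borsuk–Ulam theorem in the following form. A continuous map from the boundary of a cube in $\mathbb R^n$ to $\mathbb R^{n'}$, with $n'<n$, takes the same value at two points symmetric about the centre.

**Lemma 8.** *Let $n=2^b$. Consider a positional $(L,H)$-encoder with $L\le2\ell$ and*
$$(H+1)^\ell\le\frac{n}{3(\ell+1)}. \tag{3}$$
*Suppose its inputs are the entries of $a\in\mathbb R^{n\times b}$ and $v\in\mathbb R^n$, together with any number of constants. Let $g(a,v)$ be one of its outputs. Then there are $t_1,\dots,t_b\in[n]$ with the following property.*

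*Let $a^u$, for $u\in\{0,1\}^b$, be matrices that agree outside the entries $(t_c,c)$, with $a^u[t_c,c]$ depending only on $u_c$. Then the boundary of every cube in $\mathbb R^n$ contains points $v,v'$, symmetric about its centre, such that*
$$g(a^u,v)=g(a^u,v')\qquad\text{for all }u\in\{0,1\}^b.$$

*Proof.* Add idle layers so that $L=2\ell$. A record is determined by at most $H+1$ records of the preceding layer. Hence $g$ is determined by at most $(H+1)^{\ell-1}$ records after layer $\ell+1$, each having $1+(\ell+1)H$ entries. Let $Z$ be the collection of these entries. By (3),
$$|Z|\le(\ell+1)(H+1)^\ell\le n/3.$$
Each $z\in Z$ is a continuous function of one record from layer $\ell$ or earlier. It therefore depends on a fixed set of at most $(H+1)^\ell\le n$ inputs. Let $m_c(z)$ be the number of these in column $c$ of $a$.

Choose $t_1,\dots,t_b$ independently and uniformly. Let $s(z)$ count the chosen entries $a[t_c,c]$ among the inputs of $z$. Then
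$$\mathbb E\,2^{s(z)}=\prod_{c=1}^b\Big(1+\frac{m_c(z)}n\Big)\le\exp\Big(\sum_c\frac{m_c(z)}n\Big)\le e.$$
Fix a choice with $\sum_{z\in Z}2^{s(z)}\le en/3<n$.

As $u$ varies, $v\mapsto z(a^u,v)$ runs through at most $2^{s(z)}$ distinct functions. There are thus fewer than $n$ such functions in all. By the Borsuk–Ulam theorem, they agree simultaneously at some symmetric pair $v,v'$. They determine $g(a^u,v)$ for every $u$. ∎

**Theorem 9.** *Let $n=2^b$ with $b\ge1$, and let $\ell=\lceil L/2\rceil$. There are orders of size $O(n\log n)$ for which the following hold, with any amount of padding.*

*(i) For a two-layer order, no $(L,H)$-encoder satisfying (3) is an exact simulator.*

*(ii) For a single-layer order, every positional $(L,H)$-encoder satisfying (3) errs by at least $1$ on some description with entries in $[-n,n]$.*

*Proof.* (i) Let $d=3b+2$, and enumerate $\{0,1\}^b$ as $w_1,\dots,w_n$. Write $a_j$ for row $j$ of $a$, and let row $j$ of $X$ be $(a_j,w_j,v_j,\mathbf 0^b,0)$. Make both FFNs the identity, using $y=\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$.

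In the first layer, take $A=0$ and let $V$ copy the first block into the fourth. Every row then has fourth block $\bar a=\frac1n\sum_ja_j$. In the second layer, let $A$ pair the fourth block with the second, and let $V$ copy the third block into the last. The last coordinate of every output row is
$$F(a,v)=\frac{\sum_je^{\langle\bar a,w_j\rangle}v_j}{\sum_je^{\langle\bar a,w_j\rangle}}.$$
This order has size $nd+O(d^2)=O(n\log n)$.

Suppose an exact simulator satisfies (3), and fix all of its inputs except $(a,v)$. It has finitely many possible patterns of selections. Freezing a pattern gives a positional encoder, whose output $g$ is continuous. The closed sets $\{g=F\}$, one for each pattern, cover the space of pairs $(a,v)$. One of them therefore contains an open box. Apply Lemma 8 to that positional encoder.

Inside the box, choose the matrices $a^u$ with two distinct values for each entry $(t_c,c)$, and choose a cube for $v$. Coordinate $c$ of the mean $\bar a^u$ then takes two distinct values $\alpha_c,\alpha'_c$, according to $u_c$. Up to the order of rows and columns,
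$$\big(e^{\langle\bar a^u,w_j\rangle}\big)_{u,j}=\bigotimes_{c=1}^b\begin{pmatrix}1&e^{\alpha_c}\\1&e^{\alpha'_c}\end{pmatrix},$$
which is invertible. The denominator of $F$ does not involve $v$, so the values $F(a^u,v)$ determine $v$. This contradicts Lemma 8.

(ii) Let $d=2b+1$, and let row $j$ of $X$ be $(a_j,\mathbf 0^b,1)$. Take $A=0$, and let $V$ copy $n$ times the first block into the second. After attention, every row has second block $\Sigma=\sum_ja_j$. Give the FFN one hidden unit for each $\epsilon\in\{-1,1\}^b$, and take $W_2=v$, so that the output is
$$\sum_\epsilon v_\epsilon\operatorname{ReLU}\big(\langle\epsilon,\Sigma\rangle-b+1\big).$$
This equals $v_\epsilon$ when $\Sigma=\epsilon$. The order has size $O(n\log n)$.

Apply Lemma 8 with $a^u[t_c,c]=2u_c-1$, all other entries of $a^u$ zero, and the cube $I^n$. We obtain a boundary point $v$ such that the encoder gives the same answer on $v$ and $-v$ at every address $\epsilon$. For some $\epsilon$ we have $|v_\epsilon|=1$. There the two correct answers differ by $2$, so one of the errors is at least $1$. ∎

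**Corollary 9.1.** *For every fixed $L$, the bounds (1) hold for all sufficiently large $N$. In particular, $h_L(N)=N^{1/\lceil L/2\rceil+o(1)}$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, take the largest $n=2^b$ for which the order in Theorem 9(i) has size at most $N$. Then $n=\Theta(N/\log N)$, and $(h_L(N)+1)^\ell>n/(3(\ell+1))$. ∎

***Remark 9.1*** *(ReLU FFNs).* Replace each continuous map in Theorem 7 by a ReLU network that approximates it on a compact neighbourhood of its arguments. This approximates $f$ uniformly on any given compact set, with the same layers and heads. Theorem 9(ii) gives the converse. Hence $1/\lceil L/2\rceil$ is also the sharp exponent for uniform universal approximation by positional hard attention with ReLU FFNs.

***Remark 9.2*** *(Sparse softmax).* Consider a softmax transformer of embedding dimension $w$ in which each of the $H$ heads attends to $\Delta$ positions, chosen by a fixed mask or as the top $\Delta$ scores. A token can reproduce a layer by fetching the states at those positions, using $\Delta Hw$ scalar heads. Theorem 9(i) therefore applies with $\Delta Hw$ in place of $H$. For fixed masks, so does Theorem 9(ii).

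## 6 Conclusion

With continuous FFNs, universal simulation by unique hard attention requires $N^{1/\lceil L/2\rceil}$ heads at depth $L$, up to logarithmic factors. A two-layer target already forces this cost, and no deeper target or other continuous map has a larger exponent.

Two problems remain open. The first is the logarithmic gap in (1). The second is the optimal number of heads when a head may average over many positions. Theorem 7 still gives an upper bound in that model. Lemma 8 does not extend to it, because an averaging head computes a coordinate of the address in one step.
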